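# Optimal dither amplitudes for Lie bracket approximations with fixed vector fields: a depth law for extremum seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the dithers of a Lie bracket approximation have to be. We consider control-affine systems with finitely many fixed smooth vector fields. The whole state must stay within Euclidean distance $\varepsilon$ of a reference system on a finite time interval, for an open set of initial states and all values of an unknown parameter. Classical dithers for a bracket of length $\ell$ have amplitude of order $\varepsilon^{-(\ell-1)}$. We show that amplitude $O(\varepsilon^{-d})$ suffices, where $d$ is the nesting depth of the brackets and can be as small as $\lceil\log_2\ell\rceil$. If depth $d-1$ is not enough to represent the reference on the set of initial states, then no input does better. For extremum seeking without additional states, on bounded classes of smooth costs that contain an open family of quadratics, an algorithm of degree $m$ in the gradient therefore has the optimal exponent $\lceil\log_2(m+1)\rceil$. In this setting, the larger oscillations of the second-order RMSProp scheme are unavoidable. Algorithms that depend smoothly but not polynomially on finitely many derivatives of the cost can also be approximated, but only with superpolynomial amplitudes.

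## I. INTRODUCTION

Lie bracket approximation is a standard tool for the design of extremum seeking (ES) systems [1], [2]. Fast inputs, called dithers, excite Lie brackets of vector fields that use only values of the cost. The state then follows a reference system that involves derivatives of the cost. First-order brackets produce terms that are linear in the gradient, whereas adaptive algorithms such as RMSProp [3], introduced into ES in [4], are nonlinear in it. Grushkovskaya and Ebenbauer [5] recently obtained the squared gradient of RMSProp from a second-order bracket. They observed that this causes larger oscillations, and proposed two modified algorithms for which first-order brackets are enough. Their work raises two questions: which algorithms can be approximated in this way, and how large must the dithers be?

The usual higher-order designs go back to Kurzweil and Jarník [6] and to Sussmann and Liu [7]; see [5], [8], [9] for ES. They excite a bracket of length $\ell$ with frequency $\omega$ and amplitude $\omega^{1-1/\ell}$. The state oscillates with amplitude of order $\omega^{-1/\ell}$, so accuracy $\varepsilon$ costs a dither amplitude of order $\varepsilon^{-(\ell-1)}$. This exponent is optimal when the error is measured in the sub-Riemannian distance of an equiregular system [10], [11]; see also [12]. Practical stability, however, refers to the Euclidean distance, for which we are not aware of a corresponding result.

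The goal of this work is to answer both questions for smooth vector fields that do not depend on $\varepsilon$, with the error measured on the whole state over a finite time interval.

We make three contributions. First, we prove that the optimal exponent is the least nesting *depth* of the brackets that represent the reference system (Theorem 1). The lower bound holds for all integrable inputs. Second, we compute this depth for ES algorithms that are polynomial of degree $m$ in the gradient. If the class of costs contains an open family of quadratics, the optimal amplitude is of order $\varepsilon^{-\lceil\log_2(m+1)\rceil}$, while the classical scaling needs at least $\varepsilon^{-m}$ (Theorem 2). Third, we show that one fixed ES system, without additional states, approximates every algorithm that is a smooth function of the state and of finitely many derivatives of the cost. A power law for the amplitude requires polynomial dependence on these derivatives (Theorem 3).

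Several ingredients are classical. Recursive use of group commutators and the stacking of finitely many copies of a system are familiar from ensemble control [13]. The commutator formula of arbitrary order uses the technique of [14]–[16]. The lower bound iterates an averaging transformation along Cartan's derived flag. What is new is the resulting sharp rate and its evaluation for ES.

Section II states the problem, Section III contains the results, and Section IV applies them to examples. Section V concludes, and Theorem 1 is proved in the Appendix.

*Notations:* $e_j$ – the $j$-th unit vector; $D$ – the Jacobian; $[X,Y]=(DY)X-(DX)Y$ and $\mathrm{ad}_XY=[X,Y]$; $X(h)$ – the derivative of a function $h$ along $X$; $e^{X}$ – the time-one flow of $X$; $\Phi^*Y=(D\Phi)^{-1}\,Y\circ\Phi$; $C,c$ – positive constants, independent of $\varepsilon$ and of the input, which may change from line to line.

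## II. REFERENCE SYSTEMS AND BRACKET DEPTH

Let $\mathcal D\subseteq\mathbb R^N$ be open, and let $\Theta$ be a set of unknown parameters. In ES, the parameter is the cost function. A *field* $X$ assigns to each $\theta\in\Theta$ a smooth vector field $X^\theta$ on $\mathcal D$. We require that $X^\theta$ and each of its derivatives be bounded on compact sets, uniformly in $\theta$. Brackets are taken for each $\theta$ separately, and $\theta$ is usually omitted.

Given fields $f_0,\dots,f_M$ and $F$, we compare the system

$$\dot q=f_0(q)+\sum_{k=1}^M u_k(t)f_k(q)\tag{1}$$

with the reference system

$$\dot{\bar q}=F(\bar q).\tag{2}$$

**Assumption 1.** *There are a nonempty open set $\mathcal O\subseteq\mathcal D$, a time $T>0$ and a compact set $K\subset\mathcal D$ such that, for all $\theta\in\Theta$, the solutions of (2) starting in $\mathcal O$ remain in $K$ on $[0,T]$.*

An input $u\in L^1([0,T];\mathbb R^M)$ is called *$\varepsilon$-accurate* if, for all $\theta\in\Theta$ and all $q(0)=\bar q(0)\in\mathcal O$, the solution of (1) exists on $[0,T]$ and

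$$\|q(t)-\bar q(t)\|\le\varepsilon\quad\text{for all }t\in[0,T].$$

Define the finite-dimensional real vector spaces

$$V_0=\mathrm{span}\{f_1,\dots,f_M\},\qquad V_{k+1}=V_k+\mathrm{span}\{[X,Y]:X,Y\in V_k\}.$$

The *depth* of a field is the least $k$ for which it belongs to $V_k$. Both entries of a bracket may themselves be long. For example, $[[f_1,f_2],[f_3,f_4]]$ has length four and lies in $V_2$. In general, $V_d$ contains brackets of length up to $2^d$.

The motivating reference system is RMSProp,

$$\dot x_i=-\alpha_i\frac{\nabla_iJ(x)}{\sqrt{v_i+\mu}},\qquad \dot v_i=-\beta_i\big(v_i-\nabla_iJ(x)^2\big),\tag{3}$$

with $\alpha_i,\beta_i,\mu>0$ and $\mathcal D=\{(x,v):v_i>-\mu\text{ for all }i\}$. One of the modifications proposed in [5] is

$$\dot x_i=-\alpha_i\frac{\nabla_iJ(x)}{\sqrt{v_i^2+\mu}},\qquad \dot v_i=-\beta_i\big(v_i-\nabla_iJ(x)\big).\tag{4}$$

## III. OPTIMAL DITHERS

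### A. General control-affine systems

*a) Main idea.* Suppose that the state can move with speed $s$ along two fields $A$ and $B$. A loop of size $\varepsilon$ takes time of order $\varepsilon/s$ and produces the displacement $\varepsilon^2[A,B]$. Hence the state can move with speed of order $\varepsilon s$ along $[A,B]$ while oscillating only by $O(\varepsilon)$. This count does not depend on whether $A$ and $B$ are control fields or long brackets. Each level of nesting thus costs one factor $\varepsilon$.

Two points need proof. The unwanted brackets generated at the inner levels are large and must be cancelled. It must also be shown that no other motion is more efficient.

*b) The depth law.*

**Theorem 1.** *Let Assumption 1 hold and let $d\ge1$.*

*(i) If $F-f_0\in V_d$, then for every sufficiently small $\varepsilon>0$ there is a periodic, piecewise constant, $\varepsilon$-accurate input with*
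$$\sup_t\|u(t)\|\le C\varepsilon^{-d}$$
*and at most $C\varepsilon^{-(d+1)}$ switchings on $[0,T]$.*

*(ii) If $F-f_0$ does not coincide on $\Theta\times\mathcal O$ with any element of $V_{d-1}$, then for all sufficiently small $\varepsilon>0$ every $\varepsilon$-accurate input satisfies*
$$\int_0^T\|u(t)\|\,dt\ge c\,\varepsilon^{-d}.$$
*If, moreover, $f_1,\dots,f_M$ are linearly independent over $\mathbb R$ on $\Theta\times\mathcal O$, then every partition of $[0,T]$ into intervals on which no component of $u$ changes sign has at least $c\,\varepsilon^{-(d+1)}$ elements.*

The proof is given in Appendices A and B. If $\mathcal D$ is connected and the fields are real analytic in $q$, both parts apply with $d$ equal to the depth of $F-f_0$, provided that this depth is finite and positive. In terms of the switching rate $\omega=\varepsilon^{-(d+1)}$, the amplitude is $\omega^{d/(d+1)}$ and the error is $\omega^{-1/(d+1)}$. This is the classical scaling with the length $\ell$ replaced by $d+1$.

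**Remark 1.** The inputs in part (i) depend only on their period and on a bracket expression for $F-f_0$. They can be made smooth by replacing each constant pulse by a bump of the same integral. The error estimate is uniform in the initial time, which is the converging trajectories property of [17]. As in [1], [17], an asymptotically stable equilibrium of (2) is therefore practically uniformly asymptotically stable for (1).

The law also holds for a single path, where the input may be tailored to that path. Put $\Delta_k(q)=\{X(q):X\in V_k\}$.

**Corollary 1.** *Let $\Theta$ be a single point, let $d\ge1$, and let $\bar q:[0,T]\to\mathcal D$ be a $C^2$ path near which $\Delta_0,\dots,\Delta_d$ have constant rank. Suppose that $\dot{\bar q}-f_0(\bar q)$ belongs to $\Delta_d(\bar q)$ for all $t$, and does not belong to $\Delta_{d-1}(\bar q)$ for some $t$. Then the infimum of $\int_0^T\|u\|\,dt$ over all solutions of (1) with $\|q(t)-\bar q(t)\|\le\varepsilon$ on $[0,T]$ lies between $c\varepsilon^{-d}$ and $C\varepsilon^{-d}$ for small $\varepsilon$.*

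This is the Euclidean counterpart of the complexity estimates in [10], [11]. It is proved in Appendix C.

### B. Extremum seeking with gradient-based reference systems

From now on, $q=(x,v)\in\mathbb R^n\times\mathbb R^{N-n}$, where $v$ collects the auxiliary states of the reference algorithm, if it has any. The set $\Theta$ consists of costs $J\in C^\infty(\mathbb R^n;\mathbb R)$. We assume that $J$ and each of its derivatives are bounded on compact sets, uniformly in $J\in\Theta$. We write $J_i=\partial J/\partial q_i$, so that $J_i=0$ for $i>n$.

A field is *admissible* if it has the form $\phi(q,J(x))$ with $\phi\in C^\infty(\mathcal D\times\mathbb R;\mathbb R^N)$. An *ES system* is a system (1) with admissible $f_0,\dots,f_M$. It has the same state as the reference system.

A *differential polynomial* is a finite sum of terms
$$\phi(q,J(x))\,\partial^{\gamma_1}J(x)\cdots\partial^{\gamma_s}J(x),\qquad s\ge0,\quad|\gamma_i|\ge1,$$
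with $\phi$ as above. Such a term has *weight* $\sum_i|\gamma_i|$ and *order* $\max_i|\gamma_i|$, both being zero if $s=0$.

**Lemma 1.** *For every ES system, the elements of $V_d$ are differential polynomials whose terms have weight at most $2^d-1$ and order at most $d$. A bracket of length $\ell$ has weight at most $\ell-1$.*

*Proof.* One differentiation raises the weight and the order by at most one. A bracket of fields of weights at most $w_1$ and $w_2$ therefore has weight at most $w_1+w_2+1$. The claims follow by induction. ∎

Consider a reference system with
$$F=\mathcal F\big(q,J(x),\nabla J(x)\big),\tag{5}$$
where $\mathcal F(q,y,g)$ is smooth on $\mathcal D\times\mathbb R\times\mathbb R^n$. For the lower bound, the class of costs must not be too small.

**Assumption 2.** *The set $\Theta$ contains the quadratics $J(x)=b_0+b^\top x+\frac12\|x\|^2$ for all $(b_0,b)$ in a nonempty open set.*

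Let $\mathcal U$ be the set of triples $(q,J(x),\nabla J(x))$ with $q\in\mathcal O$ and $J$ one of these quadratics. It is open, because $(q,b_0,b)\mapsto(q,J(x),\nabla J(x))$ is a diffeomorphism.

**Theorem 2.** *Let $F$ have the form (5), let Assumption 1 hold, and let $m\ge1$ and $d=\lceil\log_2(m+1)\rceil$.*

*(i) If $\mathcal F$ is a polynomial in $g$ of degree at most $m$, with coefficients smooth in $(q,y)$, then there is an ES system with $F-f_0\in V_d$. It has $\varepsilon$-accurate dithers of amplitude $O(\varepsilon^{-d})$.*

*(ii) If Assumption 2 holds and some partial derivative of $\mathcal F$ of order $m$ in $g$ does not vanish identically on $\mathcal U$, then the conclusions of Theorem 1(ii) hold for every ES system. In particular, $\varepsilon$-accurate dithers satisfy $\int_0^T\|u\|\,dt\ge c\,\varepsilon^{-d}$.*

*Proof.* (i) Define $\mathcal V_k$ in the same way as $V_k$, starting from the space $\mathcal V_0$ of all admissible fields. Each element of $\mathcal V_k$ involves only finitely many admissible fields. It therefore suffices to show that $\mathcal V_k$ contains all fields (5) of degree at most $m_k=2^k-1$ in the gradient.

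For $k=1$, let $a(q,y)$ be a smooth scalar function and put $\tilde a(q,y)=\int_0^ya(q,s)\,ds$. Then
$$a(q,J)J_ie_j=[e_i,\tilde a(q,J)e_j]-\frac{\partial\tilde a}{\partial q_i}(q,J)\,e_j\in\mathcal V_1.$$

Suppose that the claim holds for some $k\ge1$. For any fields $X,Y$ and any scalar function $h$,
$$[X,hY]-[hX,Y]=X(h)\,Y+Y(h)\,X.\tag{6}$$
Take $h=J$, $X=Pe_i$ and $Y=Qe_j$, where $P,Q$ are scalar polynomials of degree at most $m_k$ in the gradient, with coefficients smooth in $(q,J)$. The fields $X,Y,JX,JY$ lie in $\mathcal V_k$, so
$$PQ\,S_{ij}\in\mathcal V_{k+1},\qquad S_{ij}:=J_ie_j+J_je_i.$$
Thus $R\,S_{ij}\in\mathcal V_{k+1}$ for every monomial $R$ of degree at most $2m_k$, with any smooth coefficient. Since
$$2J_iJ_l\,e_j=J_lS_{ij}+J_iS_{lj}-J_jS_{il},$$
the space $\mathcal V_{k+1}$ contains all monomial fields whose degree is between $2$ and $2m_k+1=m_{k+1}$. Those of lower degree lie in $\mathcal V_1$. This proves the claim. Since $m\le m_d$, we may take $f_0=0$ and apply Theorem 1(i).

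(ii) Suppose that $F-f_0$ coincides on $\Theta\times\mathcal O$ with an element of $V_{d-1}$. By Lemma 1, $F$ is then a differential polynomial there, of weight at most $2^{d-1}-1\le m-1$. For the quadratics in Assumption 2, all derivatives of order two or higher are fixed constants. Hence $\mathcal F$ coincides on $\mathcal U$ with a polynomial in $g$ of degree at most $m-1$, with coefficients depending on $(q,y)$. This is a contradiction, so Theorem 1(ii) applies. ∎

Under the hypotheses of part (ii), Lemma 1 shows in the same way that every bracket representation of $F$ contains a bracket of length at least $m+1$. The classical scaling therefore needs amplitude at least of order $\varepsilon^{-m}$.

### C. Extremum seeking with general reference systems

Let $j^rJ$ denote the vector of all derivatives of $J$ of orders $0,\dots,r$. Consider
$$F=\mathcal F\big(q,j^rJ(x)\big).\tag{7}$$
We assume that, for every compact $K'\subset\mathcal D$, the function $\mathcal F$ is smooth near the compact set
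$$Z(K')=\overline{\{(q,j^rJ(x)):q\in K',\ J\in\Theta\}}.$$
We use the ES system with $f_0=0$ and the control fields
$$q^\gamma e_j\ \ (|\gamma|\le3),\qquad J(x)e_j,\qquad q_iJ(x)e_j,\qquad i,j=1,\dots,N,\tag{8}$$
where $q^\gamma$ denotes a monomial. These fields depend on neither $\mathcal F$ nor $r$.

**Theorem 3.** *Let $F$ have the form (7) and let Assumption 1 hold.*

*(i) The ES system (8) has a piecewise constant $\varepsilon$-accurate input for every $\varepsilon>0$.*

*(ii) If $F$ is a differential polynomial, then some ES system has $\varepsilon$-accurate dithers of amplitude $O(\varepsilon^{-d})$ for some $d$.*

*(iii) If $F$ does not coincide on $\Theta\times\mathcal O$ with any differential polynomial, then for every ES system and every $d\ge1$, the $\varepsilon$-accurate dithers satisfy $\int_0^T\|u\|\,dt\ge c_d\,\varepsilon^{-d}$ for small $\varepsilon$.*

*Proof.* (i) Let $\mathcal A$ be the vector space of scalar functions $P$ of $(J,q)$ such that $Pe_j\in\bigcup_kV_k$ for all $j$. It is closed under the total derivatives $\partial_i$ with respect to $q_i$, because $[e_i,Pe_j]=(\partial_iP)e_j$. Formula (6) with $X=Pe_j$, $Y=Qe_j$ and $h=q_j$ has the right-hand side $2PQe_j$. Hence
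$$P,\ Q,\ q_jP,\ q_jQ\in\mathcal A\ \text{ for all }j\quad\Longrightarrow\quad PQ\in\mathcal A.\tag{9}$$

Suppose that $\mathcal A$ contains all monomials in $q$ of degree at most $s$, where $s\ge3$. Applying (9) to monomials of degrees $s-1$ and $2$ gives those of degree $s+1$. So $\mathcal A$ contains all polynomials in $q$. Applying (9) with $Q=J$ then gives $q^\gamma J\in\mathcal A$ for all $\gamma$.

Let $\mathcal A'=\{P:q^\gamma P\in\mathcal A\text{ for all }\gamma\}$. This space contains $1$, the $q_i$ and $J$. It is closed under products by (9). It is closed under $\partial_i$ because $q^\gamma\partial_iP=\partial_i(q^\gamma P)-(\partial_iq^\gamma)P$. Therefore it contains every polynomial in $(q,j^rJ)$.

Let $K'\subset\mathcal D$ be a compact neighborhood of $K$. By the Weierstrass theorem, for each $\eta>0$ there is a polynomial map $\mathcal P$ with $\|\mathcal P-\mathcal F\|\le\eta$ on $Z(K')$. The Jacobian of $F$ is bounded on $K'$, uniformly in $J$. For small $\eta$, Grönwall's inequality thus shows that the solutions of $\dot q=\mathcal P(q,j^rJ(x))$ starting in $\mathcal O$ remain in $K'$ and within $\varepsilon/2$ of those of (2). The field $\mathcal P(q,j^rJ(x))$ has finite depth, so Theorem 1(i) applies to it with accuracy $\varepsilon/2$.

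(ii) For each of the finitely many scalar coefficients $a(q,J)$ of $F$, add the fields $ae_j$ and $q_iae_j$ to (8). By (9), the field $F$ then has finite depth.

(iii) This follows from Lemma 1 and Theorem 1(ii). ∎

## IV. EXAMPLES

The following conclusions are analytical, and no simulations are involved. We suppose throughout that Assumptions 1 and 2 hold.

### A. RMSProp and its modifications

System (3) has degree two in the gradient, so its optimal exponent is $d=2$. No ES system with dithers of amplitude $O(\omega^{2/3})$ can approximate (3) with error $o(\omega^{-1/3})$, whatever its smooth vector fields and waveforms. The orders $\omega^{2/3}$ and $\omega^{-1/3}$ are exactly those of the dithers and of the oscillation estimate in [5].

System (4) and the other modification in [5] have degree one, so their optimal exponent is $d=1$. The advantage observed in [5] is thus a property of the reference algorithms themselves.

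### B. Higher powers and higher derivatives

For $n=N=1$,
$$\big[[1,J],[1,J^2/2]\big]=[J',JJ']=(J')^3.$$
This bracket has length four and depth two. The cube of the gradient therefore has the same optimal exponent as its square.

In contrast, $J^{(r)}=\mathrm{ad}_1^rJ$ admits no such saving. Suppose that $\Theta$ contains two costs whose derivatives at some point of $\mathcal O$ agree for the orders $0,\dots,r-1$ and differ for the order $r$. By the bound on the order in Lemma 1, $J^{(r)}$ then does not coincide on $\Theta\times\mathcal O$ with $f_0$ plus an element of $V_{r-1}$, for any ES system. The scaling used in [9] for this bracket is thus optimal.

| Reference system | Bracket length | Classical amplitude | Optimal amplitude |
|---|---|---|---|
| Modified RMSProp (4) | $2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| RMSProp (3) | $3$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
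| $\dot x_i=-(\nabla_iJ)^3$ | $4$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ |
| $\dot x_i=-(\nabla_iJ)^{15}$ | $16$ | $\varepsilon^{-15}$ | $\varepsilon^{-4}$ |
| $\dot x=-J^{(r)}$ | $r+1$ | $\varepsilon^{-r}$ | $\varepsilon^{-r}$ |

### C. Algorithms without filters

Setting $v_i$ to its steady state in (3) or (4) gives
$$\dot x_i=-\alpha_i\frac{\nabla_iJ(x)}{\sqrt{\nabla_iJ(x)^2+\mu}}.$$
This system can be approximated by Theorem 3(i). Its right-hand side is analytic and not polynomial in the gradient, so Theorem 2(ii) applies for every $m$. The filter state of RMSProp thus lowers the required amplitude from superpolynomial to $\varepsilon^{-2}$, and that of (4) lowers it to $\varepsilon^{-1}$.

Next, suppose that the Hessians of the costs in $\Theta$ are uniformly positive definite. By Theorem 3(i), Newton's flow $\dot x=-(\nabla^2J)^{-1}\nabla J$ can be approximated with only $n$ states, without the auxiliary dynamics used, e.g., in [18]. Suppose also that $\Theta$ contains $b_0+b^\top x+\frac h2\|x\|^2$ for an open set of triples $(b_0,b,h)$. Since $-g/h$ is not polynomial in $(g,h)$, Theorem 3(iii) shows that the amplitude is superpolynomial.

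## V. CONCLUSIONS

We have shown that, for fixed smooth vector fields, the dither amplitude needed for a given Euclidean accuracy is governed by the depth of the Lie brackets. For ES, this gives the optimal exponent of algorithms that are polynomial in the gradient, and it quantifies the trade-off between RMSProp and its modifications.

The lower bounds do not cover vector fields that change with $\varepsilon$, or additional controller states that are not required to follow the reference system. The upper bound is asymptotic, its constant grows quickly with the depth, and its dithers are not sinusoidal. It remains open to find sinusoidal dithers with the same exponent for all depths, and to determine the exact superpolynomial growth for Newton's flow.

## APPENDIX A. PROOF OF THEOREM 1(i)

*Step 0. Preliminary constructions.* Fix a bracket expression for $G=F-f_0\in V_d$ and a compact neighborhood $K'\subset\mathcal D$ of $K$. Multiply $f_0,\dots,f_M$ by a smooth function with compact support in $\mathcal D$ that equals one near $K'$. Redefine $G$ by the same expression in the new fields, and put $F=f_0+G$. Nothing changes on $K'$, so it suffices to treat the new system. All fields are now defined on $\mathbb R^N$, and each of their derivatives is bounded uniformly in $\theta$.

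In this appendix we regard the $V_k$ as spaces of formal bracket expressions, with fixed norms. In particular, $V_0\cong\mathbb R^M$, and the constructions below do not depend on the actual fields. Estimates for maps are understood in the norm
$$\|\Psi\|_1=\sup_{\theta,q}\big(\|\Psi(q)\|+\|D\Psi(q)\|\big).$$
A *word* is a finite sequence $(Y_1,\dots,Y_R)$ of fields, called letters. Its *partial maps* are $P_j=e^{Y_j}\circ\dots\circ e^{Y_1}$, and $P_R$ is its *end map*.

*Step 1. Accumulation of errors.* Write $\Phi_{j:i}=\Phi_j\circ\dots\circ\Phi_i$. Suppose that the first and second derivatives of all $\Phi_{j:i}$, $1\le i\le j\le R$, are bounded by $L\ge1$, and that $\|\Psi_i-\Phi_i\|_1\le\eta$ for all $i$. If $R\eta$ is small enough in terms of $L$, then
$$\|\Psi_{j:1}-\Phi_{j:1}\|_1\le C_LR\eta,\qquad j\le R.\tag{10}$$
Indeed,
$$\Psi_{j:1}-\Phi_{j:1}=\sum_{i=1}^j\big(\Phi_{j:i+1}\circ\Psi_i-\Phi_{j:i+1}\circ\Phi_i\big)\circ\Psi_{i-1:1},$$
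where empty compositions are the identity. Each difference in parentheses has norm at most $3L^2\eta$. By induction on $j$, we have $\|D\Psi_{i-1:1}\|\le L+1$ for $i\le j$, and (10) follows.

*Step 2. A commutator formula of arbitrary order.* Let $X=A_0+\sum_{i=1}^\nu[A_i,B_i]$. First treat the $A_i,B_i$ as non-commuting indeterminates, with $[A,B]=AB-BA$. As a formal series in $s$,
$$S_2(s):=e^{s^2A_0}\prod_{i=1}^\nu e^{sA_i}e^{sB_i}e^{-sA_i}e^{-sB_i}=\exp\big(s^2X+O(s^3)\big).$$
Suppose that $S_{p-1}(s)=\exp(s^2X+s^pE+O(s^{p+1}))$ for some $p\ge3$. Put
$$S_p(s)=S_{p-1}(as)^2\,S_{p-1}(bs)^{-1},\qquad a=(2-2^{2/p})^{-1/2},\quad b=2^{1/p}a.$$
Then $2a^2-b^2=1$ and $2a^p=b^p$. The commutator terms in the Baker–Campbell–Hausdorff formula are $O(s^{p+2})$, so
$$S_p(s)=\exp\big(s^2X+O(s^{p+1})\big).$$
The product $S_p(s)$ has $3^{p-2}(1+4\nu)$ factors. Their exponents are fixed real multiples of $s^2A_0$, $sA_i$ and $sB_i$, and we read them as the letters of a word.

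Now let the fields act on functions as derivations. The Taylor series in $s$ of $h\circ e^{Y_R}\circ\dots\circ e^{Y_1}$ is $e^{Y_1}\cdots e^{Y_R}h$. Hence the end map of the word and the map $e^{s^2X}$ have the same Taylor coefficients in $s$ up to order $p$, and so do their Jacobians. By Taylor's theorem, the end map equals $e^{s^2X}+O(s^{p+1})$. This estimate is uniform when the $A_i,B_i$ range over a bounded subset of some $V_k$.

*Step 3. Nested words.* We prove the following claim by induction on $k$.

*Let $k\ge0$ and $p\ge2$, and let $\mathcal B\subset V_k$ be bounded. For every sufficiently large integer $1/\delta$ and every $X\in\mathcal B$, there is a word with letters in $V_0$ such that:*

*(a) it has at most $C\delta^{-k}$ letters, each of norm at most $C\delta$;*

*(b) all its partial maps satisfy $\|P_j-\mathrm{id}\|_1\le C\delta$;*

*(c) its end map satisfies $\|P_R-e^{\delta X}\|_1\le C\delta^p$.*

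*Here $C$ is independent of $\delta$ and $X$.*

For $k=0$, take the single letter $\delta X$.

Assume the claim for $k$ and all $p$, and let $X$ range over a bounded subset of $V_{k+1}$. Write $X=A_0+\sum_{i=1}^\nu[A_i,B_i]$, where $B_1,\dots,B_\nu$ is a basis of $V_k$ and the $A_i\in V_k$ depend linearly on $X$. Step 2 with $s=\delta$ gives a word $(\delta Z_1,\dots,\delta Z_r)$ with end map $e^{\delta^2X}+O(\delta^{p+1})$. The number $r$ is independent of $\delta$, and the $Z_i$ lie in a fixed bounded subset of $V_k$.

Replace each letter $\delta Z_i$ by the word that the induction hypothesis provides for the order $p+1$. The resulting word $W$ has $O(\delta^{-k})$ letters, each of norm $O(\delta)$. Each of its partial maps is a composition of at most $r$ maps of the form $\mathrm{id}+O(\delta)$, and so has this form as well. By (10), the end map of $W$ is
$$\Psi=e^{\delta^2X}+O(\delta^{p+1}).$$

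Now repeat $W$ exactly $1/\delta$ times, which gives (a). Applying (10) with $\Phi_i=e^{\delta^2X}$ yields
$$\Psi^j=e^{j\delta^2X}+O(\delta^p),\qquad j\le1/\delta.$$
For $j=1/\delta$, this is (c). It also shows that $\Psi^j=\mathrm{id}+O(\delta)$. Every partial map of the repeated word is some $\Psi^j$ followed by a partial map of $W$, which gives (b).

*Step 4. The dithers and the drift.* Take the word $(Y_1,\dots,Y_R)$ from Step 3 for $X=G$, $k=d$ and $p=2$. Divide $[0,\delta]$ into $R$ equal intervals. On the $j$-th interval, define $u$ by $\sum_ku_kf_k=(R/\delta)Y_j$, and extend $u$ with period $\delta$. By (a), $\|u\|\le C\delta^{-d}$, and there are at most $C\delta^{-(d+1)}$ switchings on $[0,T]$.

For $t\in[0,\delta]$, let $Q_t$ be the flow of $\dot q=\sum_ku_k(t)f_k(q)$. It has the form $e^{\sigma Y_j}\circ P_{j-1}$ with $\sigma\in[0,1]$ and $P_0=\mathrm{id}$. Hence
$$Q_t=\mathrm{id}+O(\delta),\qquad Q_\delta=\mathrm{id}+\delta G+O(\delta^2).$$
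Write a solution of (1) as $q(t)=Q_t(y(t))$. Then $\dot y=Q_t^*f_0(y)=f_0(y)+O(\delta)$. Consequently, $q$ varies by $O(\delta)$ within a period, and
$$q(\delta)=q(0)+\delta f_0(q(0))+\delta G(q(0))+O(\delta^2).\tag{11}$$
The solutions of (2) satisfy the same expansion. The errors $E_j=\|q(j\delta)-\bar q(j\delta)\|$ therefore obey
$$E_{j+1}\le(1+C\delta)E_j+C\delta^2.$$
It follows that $\|q(t)-\bar q(t)\|\le C\delta$ on $[0,T]$. Starting in the middle of a period adds only an error $O(\delta)$. Choosing the smallest integer $1/\delta$ with $C\delta\le\varepsilon$ completes the proof. ∎

## APPENDIX B. PROOF OF THEOREM 1(ii)

We first prove a lower bound for a single curve.

**Lemma 2.** *Let $\Delta_0\subseteq\dots\subseteq\Delta_{d-1}$ be smooth distributions of constant rank near a point $z^0$ of a Euclidean space. Suppose that, for $k\le d-2$, the bracket of any two sections of $\Delta_k$ is a section of $\Delta_{k+1}$. Let $f_0$ be a smooth vector field, and let $\bar z$ be a $C^1$ curve with*
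$$\bar z(0)=z^0,\qquad\dot{\bar z}(0)-f_0(z^0)\notin\Delta_{d-1}(z^0).$$
*Then for every sufficiently small $T_0>0$ there are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and an absolutely continuous curve $z$ satisfies*
$$\dot z=f_0(z)+w,\qquad w(t)\in\Delta_0(z(t)),\qquad\|z-\bar z\|\le\varepsilon$$
*almost everywhere on $[0,T_0]$, then $\int_0^{T_0}\|w\|\,dt\ge c\,\varepsilon^{-d}$.*

*Proof. Step 0. Preliminary constructions.* Let $\Delta_d$ be the whole tangent space, and let $r_k$ be the rank of $\Delta_k$. Near a closed ball centered at $z^0$, choose a smooth frame $X_1,X_2,\dots$ whose first $r_k$ elements span $\Delta_k$ for each $k$. Choose also a smooth row vector $\lambda(z)$ that annihilates $\Delta_{d-1}(z)$ and satisfies $\lambda(z^0)(\dot{\bar z}(0)-f_0(z^0))=2$. Take $T_0$ so small that $\bar z$ remains in the interior of the ball and
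$$\lambda(\bar z)\big(\dot{\bar z}-f_0(\bar z)\big)\ge1\quad\text{on }[0,T_0].\tag{12}$$

Time integrals below are over $[0,T_0]$, and $\varepsilon<1$ is small enough that all curves and flows remain in the ball. Put
$$\Lambda=\int\|w\|\,dt+\varepsilon^{1-d}.$$
Then $\varepsilon^j\Lambda\ge1$ for $j\le d-1$, and $\varepsilon^d\Lambda\ge\varepsilon$.

We show that for each $k=0,\dots,d-1$ there is an absolutely continuous curve $z_k$ with $\|z_k-\bar z\|\le C\varepsilon$ and
$$\dot z_k=f_0(z_k)+\sum_{j=k}^dw_j,\qquad w_j(t)\in\Delta_j(z_k(t)),\qquad\int\|w_j\|\,dt\le C\varepsilon^j\Lambda.\tag{13}$$
Note that (13) implies $\int\|\dot z_k\|\,dt\le C\varepsilon^k\Lambda$. For $k=0$, take the given curve. In Steps 1 and 2, assume (13) for some $k\le d-2$ and write $z$ for $z_k$.

*Step 1. The leading velocity is almost a derivative.* For $a\in\mathbb R^{r_k}$, put $X_a=\sum_{i\le r_k}a_iX_i$. Let $B(z)$ be the matrix that returns the first $r_k$ coordinates of a vector in the frame. Define
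$$a=B(z)w_k,\qquad\xi=B(z)(z-\bar z),\qquad b=a-\dot\xi.$$
Then $w_k=X_a(z)$ and $\|\xi\|\le C\varepsilon$. Differentiating $\xi$ gives
$$b=B(z)\Big(\dot{\bar z}-f_0(z)-\sum_{j>k}w_j\Big)-\Big(\frac{d}{dt}B(z)\Big)(z-\bar z).\tag{14}$$
Since $k+1\le d-1$, we obtain
$$\int\|b\|\,dt\le C(1+\varepsilon^{k+1}\Lambda)\le C\varepsilon^{k+1}\Lambda,\qquad\int\big(\|a\|+\|\dot\xi\|\big)\,dt\le C\varepsilon^k\Lambda.\tag{15}$$

*Step 2. Removing the leading velocity.* Put $y(t)=e^{-X_{\xi(t)}}(z(t))$. This curve is absolutely continuous, and $\|y-\bar z\|\le C\varepsilon$. For $j>k$, let $W_j(t)$ be the linear combination of $X_1,\dots,X_{r_j}$, with coefficients independent of position, that equals $w_j(t)$ at $z(t)$.

The variation of constants formula gives
$$\frac{d}{d\tau}\Big|_{\tau=0}e^{X+\tau Y}(y)=De^X(y)\int_0^1(e^{sX})^*Y(y)\,ds.$$
Differentiating $z=e^{X_\xi}(y)$ therefore yields
$$\dot y=(e^{X_\xi})^*\Big(f_0+X_a+\sum_{j>k}W_j\Big)(y)-\int_0^1(e^{sX_\xi})^*X_{\dot\xi}(y)\,ds.\tag{16}$$

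Let $k\le j\le d-1$, and let $Y$ be a linear combination of $X_1,\dots,X_{r_j}$ whose coefficient vector has norm $|Y|$. Since $\frac{d}{ds}(e^{sX})^*Y=(e^{sX})^*[X,Y]$, Taylor's formula gives, for $s\in[0,1]$,
$$(e^{sX_\xi})^*Y=Y+\sum_{i=1}^{d-j-1}\frac{s^i}{i!}\,\mathrm{ad}_{X_\xi}^iY+O\big(\varepsilon^{d-j}|Y|\big).$$
The field $X_\xi$ is a section of $\Delta_k$, and hence of all later distributions. Thus $\mathrm{ad}_{X_\xi}^iY$ is a section of $\Delta_{j+i}$, of size $O(\varepsilon^i|Y|)$.

Insert this expansion into (16), and sort the terms using (13) and (15):

- The leading terms of $X_a$ and $X_{\dot\xi}$ combine to $X_b(y)\in\Delta_k(y)\subseteq\Delta_{k+1}(y)$. Its $L^1$ norm is $O(\varepsilon^{k+1}\Lambda)$.
- Every other explicit term coming from $X_a$, $X_{\dot\xi}$ or $W_j$ with $j<d$ lies in some $\Delta_l(y)$ with $k+1\le l\le d-1$. Its $L^1$ norm is $O(\varepsilon^l\Lambda)$.
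- The Taylor remainders and the term $(e^{X_\xi})^*W_d$ have $L^1$ norm $O(\varepsilon^d\Lambda)$. We assign them to $\Delta_d$.
- The drift term equals $f_0(y)+O(\varepsilon)$. We assign the error to $\Delta_d$, using $\varepsilon\le\varepsilon^d\Lambda$.

Hence $z_{k+1}=y$ satisfies (13) with $k+1$ in place of $k$.

*Step 3. The final estimate.* Let $z=z_{d-1}$. Since $\lambda(z)w_{d-1}=0$,
$$\frac{d}{dt}\big[\lambda(z)(z-\bar z)\big]=\Big(\frac{d}{dt}\lambda(z)\Big)(z-\bar z)+\lambda(z)\big(f_0(z)-\dot{\bar z}\big)+\lambda(z)w_d.$$
The integral of the left-hand side is $O(\varepsilon)$. The first and third terms on the right have $L^1$ norm $O(\varepsilon^d\Lambda)$. By (12), the second term is at most $-1+C\varepsilon$. Integration gives
$$T_0\le C\varepsilon^d\Lambda=C\Big(\varepsilon^d\int\|w\|\,dt+\varepsilon\Big),$$
which proves the lemma for small $\varepsilon$. ∎

*Reduction to a single curve.* Restrict all fields to $\Theta\times\mathcal O$, and put $G=F-f_0$. The space $E=V_{d-1}+\mathbb RG$ is finite-dimensional. Hence there are finitely many pairs $(\theta_1,q^1),\dots,(\theta_s,q^s)\in\Theta\times\mathcal O$ such that only the zero element of $E$ vanishes at all of them.

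For a field $X$ and $z=(z^{(1)},\dots,z^{(s)})\in\mathcal O^s$, define
$$\hat X(z)=\big(X^{\theta_1}(z^{(1)}),\dots,X^{\theta_s}(z^{(s)})\big).$$
The map $X\mapsto\hat X$ preserves brackets. The evaluation $X\mapsto\hat X(z)$ is injective on $E$ at $z^0=(q^1,\dots,q^s)$, and therefore at all nearby points. Consequently, the distributions
$$\Delta_k(z)=\{\hat X(z):X\in V_k\},\qquad k\le d-1,$$
have constant rank near $z^0$. They satisfy the bracket condition of Lemma 2 by the Leibniz rule. Moreover, $\hat G(z^0)\notin\Delta_{d-1}(z^0)$, because $G\notin V_{d-1}$.

Let $u$ be $\varepsilon$-accurate. Stack the $s$ corresponding solutions of (1) into a curve $z$, and those of (2) into $\bar z$. Then $\|z-\bar z\|\le\sqrt s\,\varepsilon$ and $\dot z=\hat f_0(z)+w$, where $w=\sum_ku_k\hat f_k(z)\in\Delta_0(z)$. Lemma 2, with some $T_0\le T$, gives
$$U:=\int_0^{T_0}\|u\|\,dt\ge c\,\varepsilon^{-d}.$$

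*Number of sign changes.* If $f_1,\dots,f_M$ are linearly independent, we may take $\hat f_1,\dots,\hat f_M$ as the first elements of the frame. For $k=0$ we then have $a=u$. Identity (14), which also holds for $d=1$, gives
$$u=\dot\xi+b,\qquad\|\xi\|\le C\varepsilon,\qquad\int_0^{T_0}\|b\|\,dt\le C(1+\varepsilon U).$$
On an interval $I\subseteq[0,T_0]$ where $u_i$ does not change sign,
$$\int_I|u_i|\,dt\le C\varepsilon+\int_I|b_i|\,dt.$$
Summing over the components and over a partition into $S$ such intervals yields $U\le C(S\varepsilon+1+\varepsilon U)$. For small $\varepsilon$, it follows that $S\ge cU/\varepsilon\ge c\,\varepsilon^{-(d+1)}$. ∎

## APPENDIX C. PROOF OF COROLLARY 1

The evaluation map $V_d\to\Delta_d(\bar q(t))$ has constant rank, so its pseudoinverse is $C^1$ in $t$. Hence there is a $C^1$ curve $t\mapsto G_t\in V_d$ with $\dot{\bar q}=f_0(\bar q)+G_t(\bar q)$. On the interval $[j\delta,(j+1)\delta]$, use the input of Appendix A for $G_{j\delta}$. The estimates there are uniform on bounded subsets of $V_d$. Thus (11) holds on each interval with $G_{j\delta}$ in place of $G$, and the upper bound follows as before.

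By continuity, $\dot{\bar q}-f_0(\bar q)\notin\Delta_{d-1}(\bar q)$ at some time $t_0<T$. The distributions $\Delta_k$ satisfy the bracket condition by the Leibniz rule. Lemma 2, applied from the time $t_0$, gives the lower bound. ∎
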